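\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\corr}{\mathbf{corr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Popular maximum matchings in the generalized Hospital Residents
setting in almost quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the Laminar Classified Stable Matching problem with upper quotas
(LCSM$^+$). Residents and hospitals rank each other strictly, and each hospital
places upper quotas on a laminar family of classes of residents, given as a
tree. Let $n$ be the number of participants and $m$ the number of acceptable
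pairs. Nasre and Rawat showed that a matching which is popular amongst the
maximum cardinality matchings can be found in $O(mn^2)$ time. Known data
structures reduce this to $O(mn\log n)$, and the bound in the literature for the
one-to-one case is $O(mn)$. For every fixed $\eta>0$, we give a deterministic
algorithm that runs in $O(n^{2+\eta})$ time, whatever the number of classes and
the depth of their nesting. This is a polynomial improvement over all these
bounds when $m\ge n^{1+\Omega(1)}$, and it is almost linear in the size of the
input when $m=\Theta(n^2)$.
\end{abstract}

\section{Introduction}

Suppose that a university places its final-year students in laboratories.
Students and laboratories rank each other. A laboratory limits its total intake,
its intake from each department, and its intake from each programme within a
department. A stable placement~\cite{GS62,Huang10} may leave out many students
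who could have been accommodated. The university may therefore insist on placing
as many students as possible, and ask for a placement of that size which does
not lose a vote against any other placement of the same size. Such a placement
always exists. We ask how quickly one can be found.

In hospital residents notation, the input is a bipartite graph
$G=(\RR\cup\HH,E)$ with $n$ vertices and $m$ edges, in which every vertex ranks
its neighbours strictly. Each hospital $h$ has a laminar family of {\it classes}
of its neighbours, and class $C$ has an upper quota $q(C)$. The largest class
contains all neighbours of $h$, and its quota is the capacity of $h$. The family
is given as a tree, with each edge pointing to the smallest class that contains
it, so the input has size $O(m+n)$. A matching $M$ is {\it feasible} if it
assigns each resident at most once and $|M(h)\cap C|\le q(C)$ for every class
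$C$ of every hospital $h$. This is the LCSM$^+$ problem. Its special cases
include PCSM$^+$, where the proper classes of a hospital partition its
neighbours, the Hospital Residents (HR) problem, and the Stable Marriage (SM)
problem.

\smallskip
\noindent{\bf Popularity amongst maximum matchings:}
When two matchings are compared, a resident has one vote and a hospital has one
vote per position. A {\it popular maximum matching} is a feasible matching of
maximum cardinality that does not lose to any other such matching.
Kavitha~\cite{Kavitha14} found one in an SM instance in $O(mn)$ time, by running
deferred acceptance with up to $n$ levels of priority. Nasre and
Rawat~\cite{NR17} defined voting in the presence of classes, and obtained the
bounds $O(mn)$ for PCSM$^+$ and $O(mn^2)$ for LCSM$^+$. Their algorithm makes
$O(mn)$ proposals. The laminar matroid data structure of Henzinger et
al.~\cite{HLVZ23} handles a proposal in $O(\log n)$ time, so the fair benchmark
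for LCSM$^+$ is $O(mn\log n)$. All these bounds are at least cubic on dense
instances. We prove the following.
\begin{itemize}
\item For every fixed $\eta>0$, a popular maximum matching in an LCSM$^+$
instance can be computed deterministically in $O(n^{2+\eta})$ time
(Theorem~\ref{thm:main}). When $m\ge n^{1+\Omega(1)}$, this also improves the
bounds above for SM, HR and PCSM$^+$.
\item The output is popular amongst maximum matchings under the voting rule of
\cite{NR17}, and also when the hospitals pair up old and new residents
adversarially, provided that each pair is a feasible exchange.
\end{itemize}
For $m=\Theta(n^2)$, the running time thus falls from $O(n^4)$ in~\cite{NR17} to
almost linear in the input. For $m=O(n)$ we do not improve on the benchmark.

\smallskip
\noindent{\bf Techniques:}
We avoid examining every edge at every level. An edge that is far from being
worth an exchange can be examined rarely. The difficulty lies with the edges
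that are nearly worth an exchange, which may be almost all of them. We split
each edge into many small pieces and perturb the instance so that these edges
are partly used and partly unused. They then resist a change of levels in both
directions. Consequently, within an expander formed by such edges, nearly all
levels move together. Treating these edges coarsely causes only a small error in
the levels, and we remove that error recursively in a narrower range of levels.

\smallskip
\noindent{\bf Related Work:}
Popularity goes back to G\"ardenfors~\cite{Gar75}. Largest popular matchings
were studied with capacities by Brandl and Kavitha~\cite{BK16}, and with matroid
constraints by Kamiyama~\cite{Kam20} and by Cs\'aji, Kir\'aly and
Yokoi~\cite{CKY22}. Cs\'aji et al.~\cite{CKTY24} find a popular matching amongst
maximum weight matchings under matroid constraints in polynomial time.
Minimum cost variants are treated in~\cite{Kavitha20,KM24}.

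Several ingredients of our algorithm come from earlier work. Levels as a
certificate of popularity are due to Kavitha~\cite{Kavitha14}, and
Theorem~\ref{thm:cert} adapts the arguments of~\cite{Kavitha14,NR17}. The view
of a hospital as a greedy matroid chooser is Fleiner's~\cite{Fleiner03}. The
subroutine in the appendix extends the stable allocation algorithm of Dean and
Munshi~\cite{DM10} to laminar classes. In the absence of preferences,
almost quadratic combinatorial algorithms are known for bipartite
matching~\cite{CK24}, maximum flow~\cite{BBST24} and minimum cost
flow~\cite{HJS26}. From the weighted push-relabel method of~\cite{BBST24} we
take the idea of examining different edges at different frequencies. Making a
directed problem behave like an undirected one is familiar from interior point
methods~\cite{Madry16} and from balancing weights~\cite{Li26}. These algorithms,
and almost linear time minimum cost flow~\cite{CKLPPS22}, do not apply directly
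here, because the votes on an edge depend on the matching that is being sought.

\smallskip
\noindent{\bf Organization:}
Section~\ref{sec:pop} recalls the voting rule and reduces the problem to finding
suitable prices. Section~\ref{sec:struct} proves three structural lemmas.
Section~\ref{sec:alg} contains the algorithm and its analysis, followed by a
short discussion.

\section{Popularity and prices in the LCSM$^+$ problem}
\label{sec:pop}

\subsection{Popularity}

Let $M$ and $M'$ be feasible matchings. In the rule of~\cite{NR17}, a hospital
$h$ pairs residents of $M'(h)\setminus M(h)$ with residents of
$M(h)\setminus M'(h)$ as follows. While both sets have unpaired members, it
takes a minimal class containing unpaired members of both, and pairs these in
order of preference until one side of the class runs out. For
$r\in M'(h)\setminus M(h)$, let $\corr(r)$ be the resident paired with $r$, or
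$\bot$ if there is none.

Let $vote_v(x,y)$ be $1$, $-1$ or $0$ according as $v$ prefers $x$, prefers $y$,
or $x=y$, where $\bot$ is ranked last. The margin of $M'$ over $M$ is
\[
\Delta(M',M)=\sum_{r\in\RR}vote_r(M'(r),M(r))
+\sum_{h\in\HH}\Big(|M'(h)|-|M(h)|+
\sum_{\substack{r\in M'(h)\setminus M(h)\\ \corr(r)\ne\bot}}
vote_h(r,\corr(r))\Big).
\]
A maximum cardinality feasible matching $M$ is a popular maximum matching if
$\Delta(M',M)\le0$ for every feasible $M'$ with $|M'|=|M|$.

Call a pairing {\it admissible} if $(M(h)\setminus\{\corr(r)\})\cup\{r\}$ is
feasible for $h$ for every $r\in M'(h)\setminus M(h)$ (cf.~\cite{CKY22}). This
is the only property of the rule that we use. The next lemma is essentially
in~\cite{NR17}.

\begin{lemma}\label{lem:corr}
The pairing described above is admissible.
\end{lemma}
\begin{proof}
Let $C$ contain $r$ but not $\corr(r)$. Suppose that some
$r'\in C\cap(M(h)\setminus M'(h))$ is not paired inside $C$. The first class
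used to pair one of $r,r'$ strictly contains $C$, which contradicts its
minimality. Hence $|M(h)\cap C|<|M'(h)\cap C|\le q(C)$. \qed
\end{proof}

\subsection{Prices and states}

Fix an integer $J\ge2$, and put
\[
\rho=n^{1/J^2},\qquad \sigma=\rho^J=n^{1/J},\qquad Q=n^3 .
\]
Constants may depend on $J$, and we assume that $n$ is sufficiently large. We
write $f\lesssim g$ for $f\le n^{o(1)}g$, and $\tilde O$ hides powers of
$\log n$.

Cap all quotas at $|\RR|$ and delete the edges in classes of quota zero. Then
delete isolated vertices, empty classes, and every class that has a proper
ancestor of no larger quota. The feasible matchings are unchanged, and we keep
the original value of $n$. Regard classes as sets of edges. Join the trees of
all hospitals under a new root of quota $n$, and give that root a parent $z$,
the {\it ground}. Quotas are now positive and strictly increase towards the
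root. We write $\pa(C)$ for the parent of $C$.

\smallskip
\noindent{\bf Atoms and keys:}
Replace each edge by $Q$ parallel {\it atoms}. An atom $\alpha$ has an owner
$r(\alpha)\in\RR$ and a lowest class $c(\alpha)$. A set $X$ of atoms is
{\it feasible} if the {\it spare capacity} $Qq(C)-|X\cap C|$ of every class is
non-negative. A class with no spare capacity is {\it full}.

A resident of degree $D_r$ numbers its atoms $1,\dots,QD_r$, edge by edge,
starting with its best edge. Its $i$-th atom gets $\phi_\alpha=i/(QD_r)$. We
also fix distinct numbers $\psi_\alpha\in(0,1)$. In the order of $\psi$, the
atoms of an edge are consecutive and follow their numbering, and the edges that
a hospital prefers have larger values. A {\it block} is a set of consecutive
atoms of one edge. The algorithm stores blocks and never lists atoms.

A {\it price vector} $p$ gives each resident a multiple $p_r$ of $1/(QD_r)$. A
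{\it shift} $s$ gives each atom an integer. The {\it level} and the {\it key} of
$\alpha$ are
\[
\lambda_\alpha=\lfloor p_{r(\alpha)}-\phi_\alpha\rfloor,\qquad
\kappa_\alpha=\lambda_\alpha+s_\alpha+\psi_\alpha .
\]
Raising a price by one step thus raises the level of exactly one atom. Scan the
atoms of positive key in decreasing order of key, and {\it accept} an atom if
feasibility permits. This is the greedy algorithm on a matroid, and it has the
following standard property.
\begin{itemize}
\item[($\mathcal G$)] Raising the key of an atom either leaves the accepted set
unchanged, or inserts that atom and removes at most one other.
\end{itemize}

\noindent{\bf States:}
A {\it state} $S=(p,s,\pi)$ consists of prices, a shift, and real
{\it thresholds} $\pi_C$ with $\pi_z=0$. The {\it surplus} of an atom is
$y_\alpha=\kappa_\alpha-\pi_{c(\alpha)}$. We require that
$X=\{\alpha:y_\alpha\ge0\}$ is feasible, and that $\pi_C\ge\pi_{\pa(C)}$, with
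equality unless $C$ is full.

The set $X$ is then the accepted set, because any other atom of positive key
lies in a class that is filled by larger keys. Conversely, any $p$ and $s$
extend to a state. Take the least accepted key in each full class at or above
$C$, and let $\pi_C$ be the largest of these keys, or $0$ if there is none. If
$s$ is constant on $O(1)$ blocks per edge, then $X$ consists of $O(1)$ blocks
per edge. In that case the state can be computed in $\tilde O(m)$ time, using
path minima and path additions on the class tree~\cite{ST83}.

Let $x_r$ be the number of accepted atoms of $r$. A {\it box} is a set
$B=\prod_r[\ell_r,u_r]$ of price vectors whose bounds are themselves prices. It
has {\it width} $W$ if $W$ is an integer and $u_r-\ell_r\le W$ for all $r$. The
{\it error} of a state with $p\in B$ is
\[
\err_B(S)=\sum_{r:\,p_r<u_r}(Q-x_r)^+ +\sum_{r:\,p_r>\ell_r}(x_r-Q)^+ .
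\]
It is at most $2nQ$. The state is {\it exact} in $B$ if its error is zero. For a
box $B'=\prod_r[\ell'_r,u'_r]\subseteq B$, put
\[
\tau(S)=\sum_{r:\,u'_r<u_r}(Q-x_r)^+ +\sum_{r:\,\ell'_r>\ell_r}(x_r-Q)^+ .
\]
Directly from the definitions, every state in $B'$ satisfies
\begin{equation}\label{eq:tau}
\max\{\err_{B'}(S),\tau(S)\}\le\err_B(S)\le\err_{B'}(S)+\tau(S).
\end{equation}

\begin{lemma}\label{lem:l1}
Let $S$ and $S^*$ be states in $B$ with the same shift, and let $S^*$ be exact.
Then $\sum_r|x_r-x^*_r|\le2\,\err_B(S)$.
\end{lemma}
\begin{proof}
Let $\delta=x-x^*$ and
$U=\{r:p_r>p^*_r\}\cup\{r:p_r=p_r^*,\ \delta_r<0\}$. Passing from $p^*$ to $p$
raises keys only in $U$ and lowers keys only outside $U$. By ($\mathcal G$),
$\delta(U)\ge0\ge\delta(\RR\setminus U)$. Hence
\[
\sum_r|\delta_r|\le2\sum_{p_r>p_r^*}\delta_r^++2\sum_{p_r<p_r^*}(-\delta_r)^+ .
\]
In the first sum $x^*_r\ge Q$ and $p_r>\ell_r$. In the second, $x_r^*\le Q$ and
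$p_r<u_r$. \qed
\end{proof}

The following lemma, proved in the appendix, implements deferred acceptance in a
box. In particular, it shows that exact states exist.

\begin{lemma}\label{lem:da}
Let $B$ have width $W$, and let the atoms be partitioned into blocks on which
$s$ is constant. For each block $b$, fix an integer $w_b\ge0$ and a direction,
up or down. Suppose that levels in $b$ are rounded in this direction to a
multiple of $w_b+1$ before keys are formed. Then prices in $B$ whose accepted
set has error zero can be found in time $\tilde O(\sum_b(1+W/(w_b+1)))$. The
same holds with $Q$ replaced by $1$.
\end{lemma}

\begin{theorem}\label{thm:cert}
Given a state in $B=[0,n]^{\RR}$ with shift zero and error at most $Q/4$, we can
compute in $\tilde O(m)$ time a matching that is a popular maximum matching
under all admissible pairings.
\end{theorem}
\begin{proof}
Let $S$ be the state. Round each $p_r$ down and up to multiples of $1/D_r$ to
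obtain a box $B'$, and apply Lemma~\ref{lem:da} to $B'$ with one atom per edge
and all $w_b=0$. Let $M$ be the accepted set of edges. With $Q$ atoms per edge
and the same prices, all atoms of an edge $e$ have the same level $\lambda_e$,
and exactly the atoms of $M$ are accepted. This is an exact state $S^*$ in $B'$.
By \eqref{eq:tau} and Lemma~\ref{lem:l1},
\[
\err_B(S^*)\le\tau(S^*)\le\tau(S)+2\,\err_{B'}(S)\le 3Q/4 .
\]
This error is a multiple of $Q$, so it is zero. A resident of price zero has
only negative keys. Hence $M$ is a feasible matching, and every unmatched
resident has price $n$.

Let $\lambda(r)\in[0,n-1]$ be the level of the edge of $M$ at $r$. Put
$\lambda(r)=n-1$ if $r$ is unmatched, and put $\lambda(\bot)=0$. Take a feasible
matching $M'$, admissible pairings, and an edge $e=(r,h)\in M'\setminus M$. The
levels along the list of $r$ are non-increasing and differ by at most one. They
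all equal $n-1$ if $r$ is unmatched. Therefore
\[
\lambda_e\ge\lambda(r)+\tfrac12\big(vote_r(h,M(r))-1\big).
\]
If $\lambda_e\ge0$, then admissibility and the optimality of the greedy set show
that $\corr(r)\ne\bot$ and that the edge $(\corr(r),h)$ has a larger key than
$e$. Otherwise $\lambda_e=-1$. In both cases
$\lambda(\corr(r))\ge\lambda_e+\frac12(vote_h(r,\corr(r))+1)$. Adding the two
inequalities gives
\begin{equation}\label{eq:vote}
vote_r(h,M(r))+vote_h(r,\corr(r))\le2\big(\lambda(\corr(r))-\lambda(r)\big).
\end{equation}
The sum of the left sides over $M'\setminus M$ is at least $\Delta(M',M)$, since
all remaining votes favour $M$.

The map $r\mapsto\corr(r)$ splits the residents with $M(r)\ne M'(r)$ into cycles
and paths. A path ends at $\bot$ or at a resident unmatched in $M'$. It has more
edges of $M'$ than of $M$ only if it runs from a resident unmatched in $M$ to
$\bot$. On such a path $\lambda$ falls from $n-1$ to $0$ in at most $|\RR|<n$
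steps. By \eqref{eq:vote}, it falls by at most one in each step, and it does not
fall in the first. So no such path exists, and $|M'|\le|M|$.

If $|M'|=|M|$, then every path has equally many edges of both matchings. It
therefore starts at a resident unmatched in $M$, where $\lambda$ is largest, or
ends at $\bot$, where $\lambda$ is smallest. Summing \eqref{eq:vote} along the
paths and cycles gives $\Delta(M',M)\le0$. \qed
\end{proof}

\section{Structural properties of states}
\label{sec:struct}

\subsection{Comparing two states}

View an atom $\alpha$ as an arc from $r(\alpha)$ to $c(\alpha)$, and add an arc
from each class to its parent. An accepted set is then a flow from the residents
to the ground. For states $S$ and $S'$, define $d=d(S,S')$ by
\[
d_r=\lceil p_r-p'_r\rceil,\qquad d_C=\lceil\pi_C-\pi'_C\rceil,\qquad d_z=0 .
\]
Write $\nabla_\alpha=d_{r(\alpha)}-d_{c(\alpha)}$. This value is common to the
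atoms of a block $b$, and we also denote it by $\nabla_b$. Since
$\lambda_\alpha-\lambda'_\alpha\in\{d_{r(\alpha)}-1,d_{r(\alpha)}\}$, we have
\begin{equation}\label{eq:surplus}
y_\alpha-y'_\alpha=\nabla_\alpha+s_\alpha-s'_\alpha+\xi_\alpha,
\qquad -1\le\xi_\alpha<1 .
\end{equation}
An atom is {\it reversed} if it lies in $X\setminus X'$ and $\nabla_\alpha<0$,
or it lies in $X'\setminus X$ and $\nabla_\alpha>0$. An arc {\it crosses} an
integer $t$ if exactly one of its ends has $d>t$. Let $\rev_t$ be the number of
reversed atoms that cross $t$. Let $\cut_t$ be the sum, over all arcs that cross
$t$, of the absolute difference between the two flows. Put
$\EE(S,S')=\sum_t\cut_t$.

\begin{lemma}\label{lem:cmp}
Let $S$ and $S'$ be states in a box $B$ of width $W$.
\begin{enumerate}
\item If $|y_\alpha-y'_\alpha|>w$ for an integer $w$, then
$|\nabla_\alpha|+|s_\alpha-s'_\alpha|\ge w$.
\item A reversed atom has a strictly larger shift in the state that accepts it.
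Each of $|\nabla_\alpha|$, $|y_\alpha|$ and $|y'_\alpha|$ is at most
$|s_\alpha-s'_\alpha|$.
\item The quantity $\cut_t-2\,\rev_t$ equals $\sum_{d_r>t}(x_r-x'_r)$ for
$t\ge0$, and $\sum_{d_r\le t}(x'_r-x_r)$ for $t<0$.
\item $\EE(S,S')\le2W(\err_B(S)+\err_B(S'))+2\|s-s'\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from \eqref{eq:surplus} and integrality. For (2), let
$\alpha\in X\setminus X'$. Then $y_\alpha\ge0>y'_\alpha$, so
$\nabla_\alpha+s_\alpha-s'_\alpha\ge0$. If $\nabla_\alpha\le-1$, then
$s_\alpha-s'_\alpha\ge|\nabla_\alpha|$ and
$y_\alpha-y'_\alpha\le s_\alpha-s'_\alpha$. The other case is symmetric.

For (3), consider the net outflow from $\{d>t\}$ of the flow of $S$ minus the
flow of $S'$. By conservation on the side that avoids the ground, it equals the
stated sum. If $d_C>d_{\pa(C)}$, then $\pi_C>\pi_{\pa(C)}$, so $C$ is full in
$S$. If $d_C<d_{\pa(C)}$, then $C$ is full in $S'$. Thus every crossing arc
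contributes the absolute difference of its flows, except that a reversed atom
contributes $-1$.

In (3), the first sum involves only residents with $p_r>p'_r$, and the second
only residents with $p_r<p'_r$. Each sum is therefore at most
$\err_B(S)+\err_B(S')$, and it is empty unless $-W\le t<W$. By (2),
$\sum_t\rev_t\le\|s-s'\|_1$. This proves (4). \qed
\end{proof}

\subsection{Removing a perturbation}

Suppose that we know a good state for a perturbed shift. The next lemma tells us
when it suffices to search near that state.

\begin{lemma}\label{lem:repair}
Let $k\ge8$, let $\theta\ge1$ be an integer, and let $s$ be a shift. Let
$\tilde S$ be a state in $B$, with any shift, such that
$\err_B(\tilde S)\le k/16$. Put
$B'=\{p\in B:\|p-\tilde p\|_\infty\le\theta\}$. Assume the following.
\begin{itemize}
\item[$(\ast)$] For every state $S$ in $B$ with shift $s$ and $\err_B(S)\le k$,
the pair $(S,\tilde S)$ has $\rev_t>k/16$ for fewer than $\theta$ integers $t$.
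\end{itemize}
Then every state in $B'$ with shift $s$ and $\err_{B'}\le k/16$ has
$\err_B\le k/2$.
\end{lemma}
\begin{proof}
Shrink $B=B_0\supset B_1\supset\cdots$ to $B'$, moving one bound by one price
step at a time. Let $S_i$ be exact in $B_i$ with shift $s$. Throughout, $\tau$
refers to $B'\subseteq B$. Exactness gives $\err_B(S_i)\le\tau(S_i)$.

We claim that $\err_B(S_i)\le k$ implies $\tau(S_i)\le k/4$. Let
$d=d(S_i,\tilde S)$. By $(\ast)$, there is an integer $t\in[0,\theta)$ with
$\rev_t\le k/16$. A resident with $d_r>t$ has $p_r>\tilde p_r$, so $x_r\le Q$
and $\tilde p_r<u_r$. Since $\cut_t\ge\rev_t$, Lemma~\ref{lem:cmp}(3) gives
\[
\sum_{d_r>t}(Q-x_r)\le\err_B(\tilde S)+\rev_t\le k/8 .
\]
A resident with $u'_r<u_r$ and $x_r<Q$ is at its upper bound in $B_i$, so it has
$d_r\ge\theta>t$. Hence the first sum in $\tau(S_i)$ is at most $k/8$. An
integer $t\in[-\theta,0)$ bounds the second sum in the same way. This proves the
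claim.

Moving the prices of $S_i$ into $B_{i+1}$ changes at most one key. By
($\mathcal G$), the vector $(x_r)$ changes by at most $2$ in the $\ell_1$ norm,
and the resulting state has error at most $2$ in $B_{i+1}$. Lemma~\ref{lem:l1}
now gives $\tau(S_{i+1})\le\tau(S_i)+6$. As $\err_B(S_0)=0$ and $k/4+6\le k$,
the claim yields $\tau(S_i)\le k/4$ for all $i$, by induction. Finally, by
\eqref{eq:tau} and Lemma~\ref{lem:l1}, a state as in the statement has
$\err_B\le k/16+k/4+k/8\le k/2$. \qed
\end{proof}

\subsection{Clustering partly accepted blocks}

We use the deterministic expander decomposition of Chuzhoy et
al.~\cite[Section~6.1]{CGLNPS20}. Given a graph with $m'$ edges and
$\beta\in(0,1]$, it partitions the vertices in $m'^{1+o(1)}$ time so that
$O(\beta m')$ edges join different parts, and every part induces a graph of
conductance at least $\beta/m'^{o(1)}$. Conductance $\varphi$ means that each
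cut has at least $\varphi$ times as many edges as the smaller of the volumes
(degree sums) of its two sides.

Let $X$ be a feasible set consisting of $O(1)$ blocks per edge, and let
$\mu\ge1$. Let $\mathcal B$ be a family of at most $N$ disjoint blocks, $O(1)$
per edge, each with at least $\mu$ atoms in $X$ and at least $\mu$ atoms outside
$X$. Assume $N\ge n\sigma^2$, and put $\gamma=\lceil N/(n\sigma^2)\rceil$.

Call an integer function $d$ on the nodes {\it compatible} if
$d_C\ge d_{\pa(C)}$ whenever $C$ is not full in $X$. For such a function and an
integer $L\ge1$, define
\[
\cost=\sum_C\big(Qq(C)-|X\cap C|\big)\,|d_C-d_{\pa(C)}|
+\sum_{\substack{b\in\mathcal B\\ \nabla_b\ge L}}|b\setminus X|\,\nabla_b
+\sum_{\substack{b\in\mathcal B\\ \nabla_b\le-L}}|b\cap X|\,|\nabla_b| .
\]

\begin{lemma}\label{lem:cluster}
In $n^{2+o(1)}$ time we can discard $\lesssim N/\sigma^2$ blocks of $\mathcal B$
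and partition the others into $\lesssim n/\gamma$ clusters with the following
property. For every compatible $d$ and every $L$, there is an interval $Z_Y$ for
each cluster $Y$ such that:
\begin{enumerate}
\item The intervals have total length
$\lesssim\sigma^2\gamma^{-2}(LN+\cost/\mu)$.
\item Call $b\in Y$ {\em stray} if $|\nabla_b|\le L$ and $d_{r(b)}$ is at
distance more than $4L$ from $Z_Y$. Every feasible set has $\lesssim\cost/L$
atoms in stray blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $b$ {\it light} if $|b\cap X|\le|b|/2$, and {\it heavy} otherwise. We split
$\mathcal B$ into $O(\log n)$ families and treat each one separately. So we may
assume that there is at most one block per edge, that all sizes lie in $[U,2U)$,
and that the blocks are all light or all heavy.

\smallskip
\noindent{\bf Groups.}
There may be $\Theta(m)$ classes, so we first form $O(n)$ groups of blocks.
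Ignore the artificial root. A class is {\it big} if it is the root class of a
hospital or contains at least $Q/2$ atoms of $X$. Otherwise it is {\it small},
and its spare capacity is at least $Qq(C)/2$. Since $|X|\le nQ$, the big classes
form a forest with $O(n)$ leaves.

Only $O(n)$ classes have spare capacity below $Q/2$. Indeed, each of them
contains more than $Q/2$ atoms of $X$. When two of them are nested, so does
their difference, because quotas strictly increase. Their laminar family
therefore has $O(n)$ leaves and $O(n)$ members with exactly one child. Cut the
forest of big classes above each of these classes and above each child of a
branching node. This leaves $O(n)$ vertical paths.

The blocks in a maximal small class form a {\it bunch}, which is attached to the
parent of that class. A block $b$ with $c(b)$ big forms a bunch by itself,
attached to $c(b)$. A bunch contains at most $Q$ atoms of $X$. List the
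non-empty bunches along each path from the top down. Divide the list into
consecutive {\it groups} with at most $2Q$ atoms of $X$ each, all but the last
having at least $Q$. There are $O(n)$ groups. Each has at most $2Q/\mu$ blocks,
and these have distinct owners.

Let $T_g$ be the smallest subtree containing the attachment classes of group $g$
and the classes $c(b)$ of its blocks. These subtrees share no arcs. All their
arcs have spare capacity at least $Q/2$, so $d$ is non-decreasing downwards in
$T_g$. Let $\lo_g$ and $\hi_g$ be its minimum and maximum there. The arcs of
$T_g$ contribute at least $Q(\hi_g-\lo_g)/2$ to the cost. For a resident, put
$\lo_r=\hi_r=d_r$.

\smallskip
\noindent{\bf Clusters.}
The blocks are the edges of a simple bipartite graph on the residents and the
groups. Decompose it with $\beta=\sigma^{-2}$ and discard the edges between
parts. In each part, repeatedly delete vertices of degree less than $2\gamma$,
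discarding their edges. Call what remains a {\it core}. We have discarded
$O(N/\sigma^2+n\gamma)$ blocks, and there are $O(n/\gamma)$ non-empty cores.

Next we assign numbers $\nu_b$, initially zero, to the core blocks. In round
$i=0,1,\dots,\lceil\log_2Q\rceil$, each core block in turn raises $\nu_b$ as far
as possible, subject to $\nu_b\le\min\{|b|,2^i\}$ and to $\nu(C)\le Qq(C)$ for
all small classes $C$. This takes $\tilde O(m)$ time. Let $\nu^i$ be the vector
after round $i$. Since $X$ is feasible and meets every block, $\nu^0\equiv1$.
The {\it index} of $b$ is the first $i$ such that $\nu^i_b=|b|$ or $b$ lies in a
small class with $\nu^i(C)=Qq(C)$. A block of index $i$ has
$\nu^i_b\ge2^{i-1}$.

In each group, and for each index, discard the first $4\gamma$ core blocks of
that index in list order, or all of them if there are fewer. We still call them
core blocks. The undiscarded blocks of a core form a cluster. In total,
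$\lesssim N/\sigma^2$ blocks have been discarded, and the construction has not
used $d$ or $L$.

\smallskip
\noindent{\bf Proof of (1).}
Among the vertices of a core, let $z^-$ be the $\gamma$-th smallest value of
$\lo$, and let $z^+$ be the $\gamma$-th largest value of $\hi$. A core has at
least $2\gamma$ vertices, so $z^-\le z^+$. Put $Z_Y=[z^-,z^+]$.

Let $t\in[z^-,z^+)$ be an integer. Either at least $\gamma/2$ groups of the core
have $\lo_g\le t<\hi_g$, or at least $\gamma/2$ of its vertices have $\lo>t$. In
the second case, both sides of the cut $\{\lo\le t\}$ of the surrounding part
have volume at least $\gamma^2$. So $\gtrsim\gamma^2/\sigma^2$ edges cross that
cut. Writing $g(b)$ for the group of $b$, we obtain
\[
\sum_Y|Z_Y|\lesssim\frac1\gamma\sum_g(\hi_g-\lo_g)
+\frac{\sigma^2}{\gamma^2}\sum_b|d_{r(b)}-\lo_{g(b)}| .
\]
Here $\sum_g(\hi_g-\lo_g)\le2\,\cost/Q$. The bound on the size of a group gives
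$\sum_b(d_{c(b)}-\lo_{g(b)})\le4\,\cost/\mu$. Moreover,
$\sum_b|\nabla_b|\le LN+\cost/\mu$. If a core exists, then $2\gamma\le2Q/\mu$.
Together these inequalities give (1).

\smallskip
\noindent{\bf Proof of (2).}
A stray block is {\it high} if $d_{r(b)}>z^++4L$, and {\it low} otherwise. We
charge each kind separately, either to the blocks of the owner or to the blocks
and tree arcs of the group. Charges for different owners, or for different
groups, are disjoint.
\begin{itemize}
\item {\it Light and high.} The owner has $D\ge2\gamma$ core blocks, which lie
in distinct groups and contain fewer than $2UD$ atoms. Fewer than $\gamma$ of
these groups have $\hi_g>z^+$. So at least $D/2$ of the blocks have
$\nabla_b\ge L$, and together they cost at least $DUL/4$.

\item {\it Heavy and low.} This is symmetric, using $\lo_g$, $z^-$ and
$\nabla_b\le-L$.

\item {\it Heavy and high.} A group $g$ containing such a block has
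$\hi_g>z^++3L$. It has fewer than $\gamma$ such blocks, with fewer than
$2\gamma U$ atoms. If $\lo_g\ge z^++L$, then at least $\gamma$ of its core
blocks have $\nabla_b\le-L$, and they cost at least $\gamma UL/2$. Otherwise
$T_g$ costs at least $QL$. This is again at least $\gamma UL/2$, since the heavy
blocks of $g$ contain at least $\gamma U$ and at most $2Q$ atoms of $X$.

\item {\it Light and low.} Let $g$ contain such blocks. Let $i$ be their largest
index, and write $\nu=\nu^i$. Let $P$ consist of the core blocks in the bunches
of $g$, up to and including the last bunch with a low stray block. All these
bunches are attached to classes with $d<z^--3L$.

Each low stray block of $g$ has $\nu_b=|b|$ or lies in a small class with
$\nu(C)=Qq(C)$. All core blocks of such a class are in $P$, and the maximal such
classes are disjoint. Hence a feasible set has at most $\nu(P)$ atoms in the low
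stray blocks of $g$.

The set $P$ contains $4\gamma$ discarded blocks of index $i$, so
$\nu(P)\ge2\gamma2^i$. Fewer than $\gamma$ of its blocks have $d_{r(b)}<z^-$.
The other blocks therefore form a set $P'$ with $\nu(P')\ge\nu(P)/2$. A block of
$P'$ with $d_{c(b)}\le z^--L$ costs at least $L\nu_b/2$. For each integer
$t\in[z^--3L,z^--L)$, every other block of $P'$ lies in a small class $C$ of
$T_g$ with $d_{\pa(C)}\le t<d_C$. The spare capacity of $C$ is at least
$\nu(C)/2$. Summing over $t$, we see that $g$ and $T_g$ together cost at least
$L\nu(P')/2\ge L\nu(P)/4$.
\end{itemize}
In each case, the number of atoms is at most a constant times the charged cost
divided by $L$. \qed
\end{proof}

\section{Popular matching amongst maximum cardinality matchings}
\label{sec:alg}

\begin{theorem}\label{thm:main}
Fix $\eta>0$. Given an LCSM$^+$ instance on $n$ vertices, with strict
preferences and with its classes given as trees, a popular maximum matching can
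be computed deterministically in $O(n^{2+\eta})$ time. The output is popular
amongst maximum cardinality matchings under every choice of admissible pairings.
\end{theorem}

By Theorem~\ref{thm:cert}, it is enough to find a state of small error. We do so
by a recursion in which each call reduces either the width of the box or the
number of blocks that must be examined at every level. After describing it, we
check its invariants in Lemma~\ref{lem:inv} and its correctness in
Lemma~\ref{lem:star}.

\subsection{The algorithm}

A {\it task} specifies a box $B$ of width $W\le n$, a shift $s$ and an accuracy
$\varepsilon$. It asks for a state in $B$ with shift $s$ and error at most
$\varepsilon$. The task comes with a partition of the atoms into blocks on which
$s$ is constant, and with the following data:
\begin{itemize}
\item a {\it stage} $j\ge0$, and a reference set $X_0$ that is a union of
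blocks;
\item a weight $\omega_b\in[0,1]$ for each block, which each of its atoms
inherits;
\item a set $F$ of $N$ {\it free} blocks, all of weight zero.
\end{itemize}
A {\it $k$-state} is a state in $B$ of error at most $k$ whose shift is within
$\ell_1$ distance $8kW$ of $s$. Every task will satisfy two invariants, in which
$1/0=\infty$.
\begin{itemize}
\item[($\mathcal I_1$)] $N=O(n^2/\sigma^j)$ and
$\sum_{b\notin F}\min\{W,1/\omega_b\}\lesssim n^2\sigma^7\rho^{2j}$.
\item[($\mathcal I_2$)] For every $k\ge\varepsilon$, the accepted set $X$ of
every $k$-state satisfies $\omega(X\oplus X_0)=O(k)$.
\end{itemize}
In a {\it fresh} task, $j=0$, $X_0=\emptyset$ and all blocks are free, so both
invariants hold. We start with the fresh task that has $B=[0,n]^\RR$, $s=0$,
$\varepsilon=Q/4$ and one block per edge.

For a given task, put
\[
\theta=\lfloor W/\rho\rfloor,\qquad a=\lfloor WN/(n^2\sigma^7)\rfloor .
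\]
The operation $\mathrm{Repair}(\tilde S,s',k)$ recursively solves the fresh task
with box $\{p\in B:\|p-\tilde p\|_\infty\le\theta\}$, width $2\theta$, shift
$s'$ and accuracy $k/16$. In every recursive call, the blocks of the current
task are split as needed to fit the new shift and reference set. We use the
first of the following cases that applies.

\smallskip
\noindent{\bf Case 1: $W<\rho^2$.}
Return an exact state, using Lemma~\ref{lem:da} with all $w_b=0$.

\smallskip
\noindent{\bf Case 2: $a<2$.}
Apply Lemma~\ref{lem:da} with $w_b=\lfloor\omega_bW/\rho^2\rfloor$, rounding up
in $X_0$ and down elsewhere. Absorb the rounding errors into the shift, so that
the result is an exact state $\tilde S$ in $B$. Return
$\mathrm{Repair}(\tilde S,s,\varepsilon)$.

\smallskip
\noindent{\bf Case 3: $a\ge2$.}
For $k>\varepsilon$, put $\mu_k=\lceil kW/(aN)\rceil$. Obtain $s^k$ from $s$ as
follows. In every free block with at least $3\mu_k$ atoms, add $2a$ on the first
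$\mu_k$ atoms and subtract $2a$ on the next $\mu_k$ atoms. Put
$s^\varepsilon=s$.

Let $k$ be the least number of the form $2^i\varepsilon$ that is at least
$2nQ$. Let $\bar S$ be any state in $B$ with shift $s^k$. While $k>\varepsilon$,
perform the steps below. They maintain that $\bar S$ has shift $s^k$ and error
at most $k$. At the end, return $\bar S$.
\begin{enumerate}
\item Call a free block {\it short} if it has fewer than $3\mu_k$ atoms. Any
other free block is {\it tight} if it has an atom with $s^k_\alpha=s_\alpha$ and
$|\bar y_\alpha|\le a$, and {\it slack} otherwise. Apply
Lemma~\ref{lem:cluster} to the tight blocks, with $X=\bar X$ and $\mu=\mu_k$.

\item Put $w_b=0$ on the discarded blocks, $w_b=\lfloor a/\rho^2\rfloor$ on the
other free blocks, and $w_b=\lfloor\omega_bW/\rho^2\rfloor$ outside $F$. Atoms
inherit these values. Let $f_\alpha=w_\alpha$ for $\alpha\in\bar X$, and
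$f_\alpha=-w_\alpha$ otherwise.

\item Recursively solve the task of stage $j+1$ with box $B$, width $W$, shift
$s^{k/2}+f$, accuracy $k/16$, reference set $\bar X$ and weights $w_b/W$. Its
free blocks are the pieces of the discarded blocks. Call the result $\tilde S$.

\item Replace $\bar S$ by $\mathrm{Repair}(\tilde S,s^{k/2},k)$, and halve $k$.
\end{enumerate}
The perturbation $s^k-s$ makes every tight block partly accepted. The
perturbation $f$ discourages changes to $\bar X$, which is what later allows
levels to be rounded in Case~2.

\subsection{Correctness and running time}

The next two lemmas are parts of one induction along the execution. In Case~3 we
may therefore assume that $\bar S$ has error at most $k$ at the start of the
current iteration.

\begin{lemma}\label{lem:inv}
The recursion has depth at most $(J+1)(J^2+1)$. Every task has $O(1)$ blocks per
edge and satisfies $(\mathcal I_1)$ and $(\mathcal I_2)$, and
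Lemma~\ref{lem:cluster} is applicable in Step~1.
\end{lemma}
\begin{proof}
A recursive call splits each block into $O(1)$ pieces and divides the accuracy
by at most $16$. So, down to the stated depth, there are $O(1)$ blocks per edge
and $\varepsilon=\Omega(n^3)$. In particular, $\varepsilon\ge\max\{N,8\}$.

Consider Case~3. Here $2\le a\le W$ and $N\ge n\sigma^7$. Thus
$\mu_k\le2kW/(aN)$, and
\begin{equation}\label{eq:springs}
\|s^k-s\|_1\le4a\mu_kN\le8kW .
\end{equation}
Apart from their shifts, the keys within a block differ by less than $2$. In a
tight block, the first $\mu_k$ atoms are therefore accepted in $\bar S$, the
next $\mu_k$ are rejected, and every atom has $|\bar y_\alpha|\le4a$. So
Lemma~\ref{lem:cluster} applies.

The task in Step~3 has $\lesssim N/\sigma^2$ free blocks, hence at most
$N/\sigma$. A block outside $F$ has
$\min\{W,W/w_b\}\le2\rho^2\min\{W,1/\omega_b\}$. A block that ceases to be free
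has $\min\{W,W/w_b\}\le2\rho^2W/a$, and $NW/a\le2n^2\sigma^7$. This proves
($\mathcal I_1$) for the new task.

For ($\mathcal I_2$), let $S^\circ=(\bar p,s^k+f,\bar\pi)$. This is a state with
accepted set $\bar X$ and error at most $k$. Its surpluses are at least
$w_\alpha$ on $\bar X$ and less than $-w_\alpha$ elsewhere. Let $S$ be a
$k'$-state of the new task, where $k'\ge k/16$. By \eqref{eq:springs}, the
shifts of $S$ and $S^\circ$ are at $\ell_1$ distance $O(k'W)$. By
Lemma~\ref{lem:cmp}(4), $\EE(S,S^\circ)=O(k'W)$. Every atom of $X\oplus\bar X$
has $|y_\alpha-y^\circ_\alpha|>w_\alpha$. Summing Lemma~\ref{lem:cmp}(1) over
these atoms gives $w(X\oplus\bar X)=O(k'W)$, as required.

Finally, $N\ge n\sigma^7$ and ($\mathcal I_1$) force $j<J$ in Case~3, so no
stage exceeds $J$. Each repair multiplies the width by at most $2/\rho$, so at
most $J^2$ repairs are nested. The depth bound follows. \qed
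\end{proof}

\begin{lemma}\label{lem:star}
Every call $\mathrm{Repair}(\tilde S,s',k)$ returns a state with shift $s'$
whose error in $B$ is at most $k/2$.
\end{lemma}
\begin{proof}
We verify condition $(\ast)$ of Lemma~\ref{lem:repair}. Let $S$ be a state in
$B$ with shift $s'$ and error at most $k$. Since $\theta\ge W/(2\rho)$, it is
enough to show that the pair $(S,\tilde S)$ has $\rev_t>k/16$ for
$\lesssim W/\rho^2$ integers $t$.

The two shifts differ by at most $w_\alpha$ on $\alpha$. By
Lemma~\ref{lem:cmp}(2), a reversed atom crosses at most $w_\alpha$ integers, and
it is accepted in the state where its shift is larger. Hence it lies in
$X\oplus X_0$ in Case~2, and in $X\oplus\bar X$ in Case~3. In Case~2, invariant
($\mathcal I_2$) gives $\sum_t\rev_t=O(kW/\rho^2)$, and we are done.

In Case~3, let $d^1=d(S,\bar S)$ and $d^2=d(\tilde S,\bar S)$. Let $S^\circ$ be
as in the previous proof. It has the same prices, thresholds and accepted set as
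$\bar S$. So \eqref{eq:springs} and Lemma~\ref{lem:cmp}(4) give
\begin{equation}\label{eq:energy}
\EE(S,\bar S)=O(kW),\qquad
\EE(\tilde S,\bar S)=\EE(\tilde S,S^\circ)=O(kW).
\end{equation}

We claim that $d^1$ and $d^2$ are compatible with $\bar X$ and have cost $O(kW)$
for $L=10a$. If $C$ is not full in $\bar S$, then
$\bar\pi_C=\bar\pi_{\pa(C)}$. Hence $d^i_C\ge d^i_{\pa(C)}$, and strict
inequality means that $C$ is full in the other state. On a tight block,
$|\bar y_\alpha|\le4a$, and the shifts of $S$ and $\tilde S$ differ from $s^k$
by at most $5a$. By \eqref{eq:surplus}, the other state accepts the whole block
if $\nabla_b\ge L$, and none of it if $\nabla_b\le-L$. Every term of the cost is
therefore a term of the corresponding sum in \eqref{eq:energy}. This proves the
claim.

Let $Z^1_Y$ and $Z^2_Y$ be the intervals that Lemma~\ref{lem:cluster} gives for
$d^1$ and $d^2$. Assign each reversed atom to the first type below that applies.
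\begin{enumerate}
\item {\it Its block is not free.} Both $S$ and $\bar S$ are $k$-states. By
($\mathcal I_2$), the values $w_\alpha$ of these atoms sum to $O(kW/\rho^2)$.

\item {\it Its block is short, or $s^k$ or $s^{k/2}$ differs from $s$ on it.}
There are $O(\mu_kN)=O(kW/a)$ such atoms.

\item {\it Its block is slack.} The atom has the same shift in $S$ and $\bar S$,
and $|y_\alpha-\bar y_\alpha|>a$. By Lemma~\ref{lem:cmp}(1), it contributes at
least $a$ to $\EE(S,\bar S)$. There are $O(kW/a)$ such atoms.

\item {\it Its block is stray for $d^1$ or $d^2$.} These atoms lie in the union
of the feasible sets $X$ and $\bar X$. By Lemma~\ref{lem:cluster}(2), there are
$\lesssim kW/a$ of them.

\item {\it None of the above holds.}
\end{enumerate}
Atoms of types 2--4 have $w_\alpha\le a/\rho^2$. So types 1--4 contribute
$\lesssim kW/\rho^2$ to $\sum_t\rev_t$. They contribute more than $k/16$ at only
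$\lesssim W/\rho^2$ integers.

An atom of type 5 lies in a tight block. It has $w_\alpha>0$, so this block
belongs to a cluster $Y$. By Lemma~\ref{lem:cmp}(2),
$|y_\alpha|,|\tilde y_\alpha|\le a$. Also $|\bar y_\alpha|\le4a$, and the three
shifts differ by at most $a$ on this atom. By \eqref{eq:surplus},
$|\nabla_\alpha|\le6a+1\le L$ for both $d^1$ and $d^2$. As the block is not
stray, its owner $r$ has $d^i_r$ within $4L$ of $Z^i_Y$ for $i=1,2$.

Now $d_r(S,\tilde S)$ is within $1$ of $d^1_r-d^2_r$. So the atom crosses only
integers within $O(L)$ of the interval $\{u-v:u\in Z^1_Y,\ v\in Z^2_Y\}$. By
Lemma~\ref{lem:cluster}(1), the number of such integers over all clusters is
\[
\lesssim\frac{\sigma^2}{\gamma^2}\Big(aN+\frac{kW}{\mu_k}\Big)+\frac{na}{\gamma}
\lesssim\frac{a\,n^2\sigma^6}{N}\le\frac W\sigma\le\frac W{\rho^2}.
\]
Here we used $kW/\mu_k\le aN$, $\gamma\ge N/(n\sigma^2)$, and the definition of
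$a$. This establishes $(\ast)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:inv} and~\ref{lem:star}, every task is solved correctly.
Theorem~\ref{thm:cert} turns the solution of the initial task into the required
matching, and Lemma~\ref{lem:corr} shows that the voting rule of~\cite{NR17} is
covered.

The recursion has constant depth and each task makes $O(\log n)$ calls, so there
are $(\log n)^{O(1)}$ tasks. All numbers have $O(\log n)$ bits. Excluding
recursive calls, Case~1 takes $\tilde O(m\rho^2)$ time and Case~3 takes
$n^{2+o(1)}$ time. In Case~2 we have $NW<2n^2\sigma^7$. By Lemma~\ref{lem:da}
and ($\mathcal I_1$), its time is
\[
\tilde O\Big(m+NW+\rho^2\sum_{b\notin F}\min\{W,1/\omega_b\}\Big)
\lesssim n^2\sigma^7\rho^{2J+2}\le n^2\sigma^{10}.
\]
The total is $n^{2+10/J+o(1)}$. Choose $J>10/\eta$. \qed
\end{proof}

\noindent{\bf Discussion:}
The hidden constants grow quickly as $\eta$ decreases, so the result is
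asymptotic. We have not considered ties or lower quotas, and the output need not
be the particular matching found in~\cite{NR17}. The term $n^2$ arises because
about $n$ blocks remain free, and each of them may be examined at $n$ levels.
Whether a popular maximum matching can be found in $m^{1+o(1)}$ time on sparse
instances is a question that our method leaves open, even for SM.

\appendix
\section{Appendix}
\subsection{Deferred acceptance in a box: proof of Lemma~\ref{lem:da}}

Put $K=\sum_b(1+W/(w_b+1))$. As in~\cite{DM10}, we carry out many proposals at
once, along paths and cycles of pointers. The additional work lies in bounding
the number of times that classes become full.

\smallskip
\noindent{\bf Items and lots:}
An {\it item} is an atom together with a key that it takes somewhere in the box.
We start at the prices $\ell_r$, and regard an increase of a price as
{\it releasing} further items. The items of a block with the same integer part
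of the key form a {\it lot}, except that we put the items present at the start
into separate lots. There are $O(K)$ lots, each of which is an interval in the
order of keys. A resident releases its lots one after another. We ignore lots
with negative keys.

Give each block $b$ a new leaf class under $c(b)$, with room for $|b|$ items.
The items of $b$ are released in increasing order of key, so its current items
are its best $|b|$ released items. Hence the greedy algorithm on all released
items never accepts an outdated one, and we need not remove outdated items. We
maintain the greedy set through the number $n_f$ of accepted items in each lot
$f$. The initial values are found in $\tilde O(K)$ time.

\smallskip
\noindent{\bf Pointers:}
A resident is {\it active} if $x_r\le Q$ and it has unreleased items. We keep a
set of {\it live} lots. It contains every lot with $n_f>0$ and the current lot
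of every active resident. We also keep vertex-disjoint downward paths in the
class tree, called {\it chutes}; initially there are none. A chute starts at a
full class $C$ and ends at the leaf of the worst live lot $f$ of $C$, and $f$ is
completely released. The pointers are as follows.
\begin{itemize}
\item An active resident points to the leaf of its current lot. The capacity is
the number of unreleased items in that lot.
\item A class on a chute points down along it. The leaf points to the owner of
$f$, with capacity $n_f$.
\item Any other class points to its parent, with its spare capacity.
\end{itemize}
Inactive residents and the ground have no pointer.

When an active resident begins a lot $f'$, we find the first chute met on the
way up from its leaf. If the lot $f$ of that chute is better than $f'$, then all
of $f'$ is rejected. We release it at once and move to the next lot. Otherwise,
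or if there is no such chute, $f'$ becomes live. This preserves the properties
of chutes: any other chute whose top class contains $f'$ also has $f$ in its top
class, so its lot is worse than $f$.

\smallskip
\noindent{\bf The main loop:}
While some active resident $r$ has $x_r<Q$, follow the pointers from $r$. If
they enter a cycle, push as much as possible around the cycle. Otherwise push as
much as possible along the path, but at most $Q-x_r$. If the path ends at a
resident $r'$ with $x_{r'}>Q$, push at most $x_{r'}-Q$. The amount may be zero.

A unit leaving a resident is the release of one item. It climbs through classes
that are not full. If it reaches the ground, the item is accepted. If it meets a
chute, then the lowest full class containing the item lies on that chute. The
worst accepted item of that class belongs to the lot of the chute and is worse
than the new item, so the greedy algorithm exchanges the two. Thus a push keeps
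the numbers $n_f$ correct. It changes the values $x_r$ only at the ends of a
path.

After a push, at least one of the following events applies, and we process one.
\begin{enumerate}
\item An end of the path has reached $x_r=Q$. If this resident has become
active, it begins its first lot.
\item A current lot is completely released. Its owner begins its next lot, if
it has one.
\item The lot of a chute has $n_f=0$. It ceases to be live, and the chute is
dissolved.
\item An upward pointer has capacity zero. Follow the consecutive upward
pointers from it, and let $C$ be the highest full class on the way that itself
points upward. Let $f$ be the worst live lot of $C$. Make the path from $C$ to
the leaf of $f$ a chute.
\end{enumerate}
Events 1 and 2 are always processed as soon as they apply. In event 4, an
existing chute that meets the new path has its top on that path. It therefore
belongs to $f$ and is simply extended. If $f$ is still being released, we
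release the rest of it, and its owner moves on. This changes no count, because
$C$ is full and has no accepted item in a worse lot.

At termination, put $p_r=u_r$ if $x_r<Q$; such a resident has released all its
items. Give every other resident the price at which it last released an item, or
$\ell_r$ if it released none. A resident with $x_r>Q$ has never been active, so
it has price $\ell_r$. The error is zero.

\smallskip
\noindent{\bf Time per event:}
We store the pointers in dynamic trees with path minimum, path addition and path
reversal~\cite{ST83}, keeping one arc of each cycle separately. A class arc
records its residual capacity in both directions. Its downward capacity is the
load of the class, which on a chute is at least $n_f$ and so imposes no further
limit. Creating, extending or dissolving a chute takes $O(1)$ links, cuts and
path reversals. A range-minimum structure over the lots, in depth-first order of
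their leaves, finds the worst live lot of a class.

Partition the class tree into heavy paths~\cite{ST83}, so that each path to the
root meets $O(\log K)$ of them. A {\it segment} is a non-empty intersection of a
chute with a heavy path. Search trees of the segments on each heavy path find
the first chute above a class. Thus a push, an event, or the beginning of a lot
takes amortized polylogarithmic time.

\smallskip
\noindent{\bf The number of events:}
Events 1--3 occur $O(K)$ times. To count events of type 4, we use a marking
argument in the style of Wilber's interleave bound~\cite{Wilber89}.

Each lot acquires a chute at most once. Its chute only grows upwards until it is
dissolved. So $O(K\log K)$ segments are created in all, and the lowest class of
a segment never changes. Divide the lifetime of a segment into {\it runs},
starting a new run whenever the nearest segment above it on the same heavy path
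is dissolved. There are $O(K\log K)$ runs. Assign each event of type 4 to the
run of the segment containing the chosen class $C$.

Consider a run whose events choose $C_1,\dots,C_h$, in upward order, and let $I$
be the stretch of the heavy path from $C_1$ to $C_h$. Between the first and last
of these events, no other segment meets $I$. Indeed, all such segments would be
dissolved before the last event, and the last one to be dissolved would end the
run. Consequently, at the $i$-th event, $C_i$ is the highest full class of $I$.

Build a balanced binary tree of intervals on each heavy path. Call an interval
{\it marked} if the least spare capacity in its lower half is strictly smaller
than that in its upper half. The stretch $I$ is a union of $O(\log K)$
intervals. So, for all but $O(\log K)$ indices $i$, the smallest interval $v$
containing $C_i$ and $C_{i+1}$ lies inside $I$. It is marked at event $i$ and
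unmarked at event $i+1$. Charge $i$ to $v$. Between these two events, our
segment meets $v$ and no other segment does. A segment also passes the midpoint
of $v$ only once. Hence the charges to $v$ occupy disjoint periods of time.

Accepting an item lowers by one all spare capacities from some point of a heavy
path upwards. This cannot mark an unmarked interval. Evicting an item raises
them from the lowest class of a segment upwards; on heavy paths that the chute
does not meet, the eviction has no effect or is cancelled by the accompanying
acceptance. An eviction can therefore mark $v$ only if the lowest class of a
segment lies in $v$, strictly above the bottom of $v$. No such segment exists
at the end of a period charged to $v$. So, between two charges to $v$, a segment
with its lowest class in $v$ is created.

Each creation accounts for at most one charge to each of $O(\log K)$ intervals.
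There are $O(K)$ intervals, so the total number of charges is $O(K\log^2K)$. The
uncharged events number $O(\log K)$ per run. Hence there are $O(K\log^2K)$
events, and the running time is $\tilde O(K)$. The argument does not depend on
the value of $Q$. \qed

\end{document}
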